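# Minimax Rates for the Central σ-Field in Wasserstein Distance via Calibrated Principal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction targets the central σ-field, yet its convergence rates are usually stated for functions that generate this σ-field. We determine the minimax rate for the σ-field itself, measuring error by the expected Wasserstein distance between conditional laws of the predictor. For $p$ predictors, structural dimension $d$ and a nondegenerate model of smoothness $\beta>1$, the rate is

$$n^{-\beta\min(1,\beta-1)/(2\beta+p)}+n^{-(\beta-1)/(2\beta+d)}.$$

The bounds match up to constants, except for a logarithm on one phase boundary. The rate has three regimes. In one of them, the whole σ-field is recovered as quickly as a single regression function. For every $\beta>1$, an optimal regression guarantee alone yields a polynomially slower rate. We close this gap by adding a convex calibration step to the classification ensemble behind deep principal support vector machines.

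## 1. Introduction

Sufficient dimension reduction (SDR) compresses a predictor $X\in\mathbb R^p$ without losing information about a response $Y$. Linear SDR does so with a projection (Li, 1991). Nonlinear SDR allows any map $f_0:\mathbb R^p\to\mathbb R^d$, $d<p$, such that

$$Y\perp\!\!\!\perp X\mid f_0(X).\tag{1}$$

One-to-one transformations of $f_0$ preserve (1). Lee et al. (2013) therefore took the target to be the smallest sufficient sub-σ-field of $\sigma(X)$, the central σ-field $\mathscr G_{Y|X}$.

Several methods now come with convergence guarantees. Li & Song (2017) and Choi et al. (2026) give rates for the regression operator of generalized sliced inverse regression. Tang & Li (2024) bound the error of an ensemble of fitted conditional means. Xu et al. (2025) prove population exhaustiveness and consistency of the fitted law of $Y$ given $X$. Our starting point is the deep principal support vector machine (DPSVM) of Chen, Liu & Qiu (2025), which extends Li et al. (2011). They show that each population classifier is $\mathscr G_{Y|X}$-measurable, and they bound its estimation error by the regression rate of Stone (1982), up to logarithms.

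These results do not bound a distance between σ-fields. Nearby functions can generate very different σ-fields: compare $(X_1,\epsilon X_2)$ with $(X_1,0)$. We ask how accurately $\mathscr G_{Y|X}$ itself can be recovered, and we make three contributions.

1. We find the minimax rate at every smoothness level, and identify when it equals Stone's rate. The upper bound controls entire conditional laws. The lower bound already holds for the conditional mean of one coordinate.
2. We show that knowing the classifiers to accuracy $\delta$ determines the σ-field only to accuracy $\delta^{(\beta-1)/\beta}$, which is always polynomially worse than the minimax rate.
3. We give a correction that turns any rate-optimal ensemble into a minimax estimator generated by exactly $d$ smooth functions.

The closest analytic work concerns regression on generated covariates (Mammen et al., 2012; Hahn & Ridder, 2013), which expands given multi-stage estimators in the first-stage error. Our correction is a smoothed, multiscale form of multicalibration (Hébert-Johnson et al., 2018). We also use the multiscale approach to Wasserstein bounds (Fournier & Guillin, 2015; Niles-Weed & Berthet, 2022).

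**Notations.** We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms, and $\|f\|_q^2=\int|f|^2q$ for a density $q$. The $C^\beta$ norm bounds derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorm of the highest ones. Constants in $\lesssim$ and $\asymp$ depend only on the fixed model parameters and on $C_0$ in (3). Throughout,

$$k=p-d,\qquad \alpha=\min(1,\beta-1),\qquad \delta_n=n^{-\beta/(2\beta+p)}.$$

## 2. Preliminaries

### 2.1. Nonlinear SDR

Let $1\le d<p$, $Q=[-1,1]^p$ and $U=[-1,1]^d$. Fix cutting points $c_1<\dots<c_H$ with $H\ge d$, and put

$$\widetilde Y=\big(1\{Y>c_r\}-1\{Y\le c_r\}\big)_{r\le H},\qquad \eta(x)=E(\widetilde Y\mid X=x).$$

Fix an even $C^\infty$ function $\kappa\ge0$ that is positive exactly on $(-1,1)$, is constant on $[-1/2,1/2]$, and has $\int\kappa^2=1$. Set $q_0(x)=\prod_i\kappa(x_i)^2$.

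**Assumption 2.1.** $X$ has a density $q$ supported on $Q$, with $\|\sqrt q\|_{C^\beta(\mathbb R^p)}\le L$ and $q\ge q_0/L$.

**Assumption 2.2.** Relation (1) holds for a continuously differentiable $f_0:Q\to U$ with $\|f_0\|_{C^\beta}\le L$. All $d$ singular values of $Df_0$ are at least $1/L$.

**Assumption 2.3.** We have $\eta=g\circ f_0$, where $\|g\|_{C^\beta(U)}\le L$ and $|g(u)-g(u')|\ge|u-u'|/L$ on $U$.

Let $\mathcal P$ be the class of such laws, with $q$, $f_0$ and $g$ all unknown. Let $\mathcal E$ be the class of all compositions $g\circ f_0$ satisfying these bounds.

Assumption 2.2 makes the $d$ coordinates nonredundant. Assumption 2.3 says that the ensemble detects all of them. For Gaussian $\varepsilon$, it holds in $Y=f_0(X)+\varepsilon$ with one cut, and in $Y=f_{01}(X)+e^{f_{02}(X)}\varepsilon$ with two. Every sufficient σ-field makes $\eta(X)$ measurable, so $\mathscr G_{Y|X}=\sigma(f_0(X))$ modulo null sets.

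### 2.2. Distance between σ-fields

For $\mathscr G,\mathscr G'\subseteq\sigma(X)$, define

$$\mathsf D(\mathscr G,\mathscr G')=E\,W_1\big(P_{X|\mathscr G},P_{X|\mathscr G'}\big),$$

where $W_1$ is the Wasserstein distance. For an estimated σ-field, $X$ is a fresh observation. Every 1-Lipschitz $\varphi$ satisfies

$$E\big|E(\varphi(X)\mid\mathscr G)-E(\varphi(X)\mid\mathscr G')\big|\le\mathsf D(\mathscr G,\mathscr G').\tag{2}$$

Thus $\mathsf D$ penalizes both missing and superfluous information.

Lipschitz functions are dense in $L_1(P_X)$, and the 1-Lipschitz functions on $Q$ vanishing at zero are totally bounded. Hence $\mathsf D$ metrizes the classical strong convergence of σ-fields, that is, convergence of all conditional expectations (Kudō, 1974).

It also extends the usual loss of linear SDR. For standard normal $X$ and orthogonal projections $P,P'$, the distance $\mathsf D(\sigma(PX),\sigma(P'X))$ lies between $E|(P-P')X|$ and twice that quantity. It is therefore equivalent to $\|P-P'\|_F$.

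## 3. Motivation and Methodology

### 3.1. What the ensemble estimates

Write $\phi=f-Ef(X)-t$. The DPSVM objective for the $r$th cut is

$$\lambda\operatorname{Var}f(X)+\lambda t^2+E(1-\widetilde Y^r\phi)_+=E\{\lambda\phi^2+(1-\widetilde Y^r\phi)_+\}.$$

Clipping $\phi$ to $[-1,1]$ cannot increase it. On that range the integrand equals $\lambda(\phi-\widetilde Y^r/(2\lambda))^2$ plus a constant. For $\lambda\ge1/2$, the ensemble is therefore a least squares fit of $\eta/(2\lambda)$.

Perturbing a representation by $v$ moves its level sets by about $|v|$. It also reweights the mass on each level set by a derivative of $v$, which least squares controls poorly. However, the Wasserstein distance is sensitive mainly to averages of this derivative along level sets. We estimate those averages from residuals and correct them.

### 3.2. Sample estimation

Let $\beta>1$ and $\delta\in[\delta_n,1]$. Split the $n$ independent observations into two halves.

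**Step 1 (pilot).** From the first half, compute a density $\hat q$ on $Q$ and an ensemble $\check\eta:Q\to[-1,1]^H$ such that

$$E\|\sqrt{\hat q}-\sqrt q\|_2^2+E\|\check\eta-\eta\|_q^2\le C_0\delta^2.\tag{3}$$

Classical results give (3) uniformly over $\mathcal P$ with $\delta=\delta_n$. A $C^\beta$ ball on $Q$ has sup-norm $\epsilon$-entropy $O(\epsilon^{-p/\beta})$ (Kolmogorov & Tikhomirov, 1959). For bounded responses, least squares over a $\delta_n$-net then has squared risk $O(\delta_n^2)$ under any design (Györfi et al., 2002, Theorem 7.1). A density class with this Hellinger entropy admits an estimator with squared Hellinger risk $O(\delta_n^2)$ (Birgé, 1983). Least squares over ReLU networks reaches the same regression accuracy up to logarithms (Kohler & Langer, 2021).

**Step 2 (reduction).** Let $\hat\eta=\hat g\circ\hat f_0$ minimize $\|\cdot-\check\eta\|_{\hat q}$ over $\mathcal E$. Appendix A constructs a smooth $\pi:\mathbb R^H\to\mathbb R^d$ with

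$$|D(\pi\circ\hat g)-I_d|\le1/2\quad\text{on }U.\tag{4}$$

Set $\hat f=\pi\circ\hat\eta$. Appendix A also constructs boundedly many smooth $\chi_b\ge0$ with $\sum_b\chi_b^2=1$ on $Q$, and diffeomorphisms $z_b$ of $\mathbb R^p$ such that

$$z_b(x)=(\hat f(x),O_bx)\quad\text{on }\operatorname{supp}\chi_b,\qquad O_b\in\mathbb R^{k\times p}.$$

**Step 3 (calibration).** From the $n'\asymp n$ observations of the second half, form

$$R_i=D\pi(\hat\eta(X_i))\{\widetilde Y_i-\hat\eta(X_i)\}.$$

Let $\hat\mu$ be the $\mathbb R^d$-valued measure placing mass $R_i/n'$ at $X_i$.

Take a smooth, compactly supported kernel $K$ on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_w=w^{-d}K(\cdot/w)$. Let $\mathcal I_j$ be the dyadic cubes of side $2^{-j}$ in $\mathbb R^k$, and set

$$m=\lfloor\beta^{-1}\log_2(1/\delta)\rfloor,\qquad w_j=\max\{\delta,(2^{jk}/n)^{1/(2\beta+d)}\}.$$

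With $\gamma_b=\chi_b^2|\det Dz_b|$, define the seminorm

$$M(\mu)=\sum_b\sum_{j=0}^m2^{-j\alpha}\sum_{I\in\mathcal I_j}\int_{\mathbb R^d}\Big|\int_{\{O_bx\in I\}}\gamma_b(x)\,\nabla K_{w_j}(u-\hat f(x))\cdot\mu(dx)\Big|\,du.$$

Let $\mathcal V=\{v:Q\to\mathbb R^d:\|v\|_{C^\beta}\le L_1,\ \|v\|_{C^1}\le\epsilon_1\}$, with the constants from Appendix A. Solve the convex problem

$$\tilde v\in\operatorname*{argmin}_{v\in\mathcal V}\ M(\hat\mu-\hat qv)+\delta^{\alpha-2}\|v\|_{\hat q}^2,\tag{5}$$

where $\hat qv$ denotes the measure $\hat q(x)v(x)\,dx$. The estimator is

$$\widehat{\mathscr G}=\sigma\big((\hat f+\tilde v)(X)\big).$$

Both minimizations may be performed to tolerance $\delta$ over countable dense subsets. This ensures measurability and changes only constants.

## 4. Theoretical Results

Let $\ell_n=\log(en)$ if $\beta\ge2$ and $\beta(p-d-2)=p$. Let $\ell_n=1$ in all other cases.

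**Theorem 4.1.** *Let $L$ be sufficiently large. For $\beta>1$, put*

$$r_n=n^{-\beta\min(1,\beta-1)/(2\beta+p)}+n^{-(\beta-1)/(2\beta+d)}.$$

*Then*

$$r_n\lesssim\inf_{\widehat{\mathscr G}}\sup_{P\in\mathcal P}E\,\mathsf D(\widehat{\mathscr G},\mathscr G_{Y|X})\lesssim\ell_nr_n,$$

*where the infimum is over all estimated sub-σ-fields of $\sigma(X)$. For $0<\beta\le1$, the minimax risk is bounded away from zero. Both lower bounds hold with known design $q_0$ and with $\mathsf D$ replaced by the left side of (2) for $\varphi(x)=x_p$.*

The regimes for $\beta>1$ are as follows.

| Range | Order of $r_n$ | Limiting difficulty |
|---|---|---|
| $\beta\ge2$ and $\beta(p-d-2)\ge p$ | $n^{-\beta/(2\beta+p)}$ | Locating the level sets |
| $\beta<2$ and $p\ge\beta(2\beta+d-2)$ | $n^{-\beta(\beta-1)/(2\beta+p)}$ | Nearby level sets carry different laws |
| Otherwise | $n^{-(\beta-1)/(2\beta+d)}$ | Estimating the spacing between level sets |

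Stone's exponent is attainable exactly in the first row, which requires removing at least three dimensions. The Hölder condition of Chen, Liu & Qiu (2025) is stated through first differences and so corresponds to $\beta\le1$. In that range the classifiers can be estimated at a polynomial rate, while the σ-field has no uniformly consistent estimator.

The upper bound comes from a guarantee that holds for any pilot.

**Theorem 4.2.** *Let $\beta>1$, $P\in\mathcal P$ and $\delta\in[\delta_n,1]$. If (3) holds, the estimator of Section 3.2 satisfies*

$$E\,\mathsf D(\widehat{\mathscr G},\mathscr G_{Y|X})\lesssim\ell_n\big\{\delta^\alpha+n^{-(\beta-1)/(2\beta+d)}\big\}.$$

The next result shows why Step 3 returns to the data.

**Proposition 4.3.** *Let $\beta>1$, let $L$ be sufficiently large, and let $\delta>0$ be small. Consider pairs in $\mathcal P$ with a common design $q$ and $\|\eta-\eta'\|_q\le\delta$. The supremum of the distance $\mathsf D$ between their central σ-fields is of order $\delta^{(\beta-1)/\beta}$. The same holds under the constraint $\|\eta-\eta'\|_\infty\le\delta$.*

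An optimal regression bound therefore certifies only the rate $n^{-(\beta-1)/(2\beta+p)}$. This is polynomially slower than $r_n$ for all $\beta>1$ and $d<p$.

## 5. Conclusions and Limitations

The central σ-field has its own minimax rate, and a calibrated classification ensemble attains it with $d$ smooth functions. With enough smoothness and enough dimensions removed, recovering the σ-field costs no more than regression.

A logarithmic gap remains when $\beta\ge2$ and $\beta(p-d-2)=p$. The model excludes critical points of $f_0$ and requires a smooth design density. The estimator uses $\beta$, $d$ and $L$. Although (5) is convex, we do not claim that Step 2 can be computed efficiently.

## References

- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Chen, Y., Liu, J., and Qiu, R. (2025). Deep principal support vector machines for nonlinear sufficient dimension reduction. *ICML*.
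- Choi, C. F., Tang, Y., and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
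- Kudō, H. (1974). A note on the strong convergence of σ-algebras. *Ann. Probab.* 2.
- Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction. *Ann. Statist.* 41.
- Li, B., Artemiou, A., and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Ann. Statist.* 39.
- Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. *Ann. Statist.* 45.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.
- Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40.
- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
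- Tang, Y. and Li, B. (2024). Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xu, S., Yu, Z., and Huang, J. (2025). On conditional stochastic interpolation for generative nonlinear sufficient dimension reduction. arXiv:2512.18971.

## A. Additional materials

We extend $\hat f$ and members of $\mathcal V$ from $Q$ to $\mathbb R^p$ by a fixed linear operator that is bounded on $C^1$ and $C^\beta$. Higher-order reflection across the faces, followed by a cutoff, is one such operator. All bounds in this section are uniform over $\hat\eta\in\mathcal E$.

### A.1. The map π

Take a smooth lattice partition of unity $\{\zeta_a\}$ on $\mathbb R^H$ at a small fixed scale $s$. For each $a$ whose support meets $\hat g(U)$, choose $u_a$ with $\hat g(u_a)\in\operatorname{supp}\zeta_a$. Summing over these indices, set

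$$\pi(z)=\sum_a\zeta_a(z)\big[u_a+D\hat g(u_a)^+\{z-\hat g(u_a)\}\big],$$

where $+$ denotes the Moore–Penrose inverse.

If $\hat g(u)\in\operatorname{supp}\zeta_a$, then $|u-u_a|\lesssim s$. At $z=\hat g(u)$, the bracket is therefore $u+O(s^{1+\alpha})$, with $u$-derivative $I_d+O(s^\alpha)$. At such points we also have $\sum_a\zeta_a=1$, $\sum_a\nabla\zeta_a=0$ and $\sum_a|\nabla\zeta_a|\lesssim1/s$. Hence $D(\pi\circ\hat g)=I_d+O(s^\alpha)$, which gives (4) for small $s$.

The derivatives of $\pi$ of each order are uniformly bounded. Consequently $\|\hat f\|_{C^\beta}\lesssim1$, and the singular values of $D\hat f$ on $Q$ are at least $1/(2L)$.

### A.2. The charts

Cover $Q$ by boundedly many open balls of a small fixed radius $s'$ with centers $x_b\in Q$. Choose the $\chi_b$ subordinate to this cover. Let $\lambda_b$ be the affine Taylor approximation of $\hat f$ at $x_b$. Let the rows of $O_b$ be an orthonormal basis of $\ker D\hat f(x_b)$. For a smooth cutoff $\zeta$ equal to one on the unit ball, set

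$$z_b(x)=\Big(\lambda_b(x)+\zeta\big((x-x_b)/s'\big)\{\hat f(x)-\lambda_b(x)\},\ O_bx\Big).$$

Its derivative is everywhere within $O(s'^\alpha)$ of a fixed matrix with bounded inverse. For small $s'$, it is therefore a bi-Lipschitz diffeomorphism of $\mathbb R^p$.

Write $\psi_b=z_b^{-1}$ and $J_b=|\det D\psi_b|$. The inverse function theorem gives $\|D\psi_b\|_{C^{\beta-1}}\lesssim1$. In particular, $J_b\asymp1$ and $J_b$ is $\alpha$-Hölder.

Choose $L_1$ to bound $\|\pi\circ\eta-\hat f\|_{C^\beta}$ over $\eta\in\mathcal E$. Choose $\epsilon_1$ so that every $v\in\mathcal V$ has $|v|\le1$ and $|D(v\circ\psi_b)|\le1/2$ on $\mathbb R^p$.

## B. Proofs

Write $f_v=\hat f+v$ and $\mathscr G_v=\sigma(f_v(X))$. Put

$$v^*=\pi\circ\eta-\hat f,\qquad \Delta=\|\sqrt{\hat q}-\sqrt q\|_2+\|\hat\eta-\eta\|_q.$$

We repeatedly use

$$\big|\|e\|_q-\|e\|_{\hat q}\big|\le\|e\|_\infty\|\sqrt{\hat q}-\sqrt q\|_2.\tag{6}$$

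**Lemma B.1.** *We have $E\Delta^2\lesssim\delta^2$. There is a constant $c_0>0$ such that $\Delta\le c_0$ implies $v^*\in\mathcal V$ and $\mathscr G_{v^*}=\mathscr G_{Y|X}$.*

*Proof.* Step 2 gives $\|\hat\eta-\eta\|_{\hat q}\le2\|\check\eta-\eta\|_{\hat q}$. The first claim follows from (3) and (6).

The set $\mathcal E-\mathcal E$ is precompact in $C^1(Q)$, and $q\ge q_0/L>0$ on the interior of $Q$. Hence, for any $\epsilon_0>0$, a small enough $c_0$ ensures $\|\hat\eta-\eta\|_{C^1}\le\epsilon_0$. Then $\|v^*\|_{C^1}\lesssim\epsilon_0$. For small $\epsilon_0$, it follows that $v^*\in\mathcal V$ and that the singular values of $Df_{v^*}$ are at least $1/(4L)$.

Suppose $f_{v^*}(x)=f_{v^*}(x')$, and put $u=f_0(x)$, $u'=f_0(x')$. Then $|\hat f(x)-\hat f(x')|\lesssim\epsilon_0$. By (4) and convexity of $U$, the same bound holds for $\hat f_0$, hence for $\hat\eta$ and for $\eta$. Assumption 2.3 gives $|u-u'|\lesssim\epsilon_0$.

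Since $Df_{v^*}(x)=D(\pi\circ g)(u)Df_0(x)$, the singular values of $D(\pi\circ g)(u)$ are bounded below. Taylor's formula yields

$$0=|\pi(g(u'))-\pi(g(u))|\ge c|u-u'|-C|u-u'|^{1+\alpha}.$$

For small $\epsilon_0$ this forces $u=u'$. Thus $\pi\circ g$ is a continuous injection on the compact set $f_0(Q)$, and $\mathscr G_{v^*}=\sigma(f_0(X))$. ∎

Denote chart coordinates by $z=(u,y)\in\mathbb R^d\times\mathbb R^k$. For $v\in\mathcal V$, suppressing the index $b$, define

$$A=(\chi\sqrt q)\circ\psi,\qquad V=v\circ\psi,\qquad S_v(z)=z+(V(z),0).$$

Both $A$ and $V$ are bounded in $C^\beta$. The support of $A$ has bounded diameter, and $\|AV\|_2\lesssim\|v\|_q$. The map $S_v$ is a bi-Lipschitz diffeomorphism.

The image of $\chi^2q\,dx$ under $x\mapsto(f_v(x),Ox)$ has a density $\rho_v$ given by

$$\rho_v\circ S_v=A^2J/\det(I_d+D_uV).\tag{7}$$

In particular, $\sqrt{\rho_v}$ is bounded and $\alpha$-Hölder, with support of bounded diameter.

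**Lemma B.2.** *For $v\in\mathcal V$,*

$$\|\rho_v-A^2J+J\operatorname{div}_u(A^2V)\|_1\lesssim\|v\|_q^\alpha.$$

*Proof.* Let $t=\|v\|_q\le1$. Hölder continuity of $\sqrt{\rho_v}$ gives

$$|\rho_v-\rho_v\circ S_v|\lesssim(\sqrt{\rho_v}+\sqrt{\rho_v}\circ S_v)|V|^\alpha.$$

In the integral of the first term, substitute $z=S_v(z')$ and use $|V\circ S_v|\le\frac32|V|$. Together with (7), Cauchy–Schwarz and Jensen's inequality, this gives

$$\|\rho_v-\rho_v\circ S_v\|_1\lesssim\int A|V|^\alpha\lesssim t^\alpha.$$

Expanding the determinant in (7) gives

$$\rho_v\circ S_v=A^2J-J\operatorname{div}_u(A^2V)+2JA\,\nabla_uA\cdot V+O(A^2|D_uV|^2).$$

The third term has $L_1$ norm $O(t)$. It remains to bound the fourth.

Fix a coordinate vector $e$ and $s\in(0,1]$. At each $z$, choose $z'=z\pm se$ with the sign for which $\pm\partial_eA(z)\ge0$. Taylor's formula gives

$$A(z)\le A(z')+Cs^{1+\alpha},\qquad |\partial_eV(z)|\le\frac{|V(z)|+|V(z')|}{s}+Cs^\alpha.$$

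Since $A$ and $V$ are bounded,

$$A(z)|\partial_eV(z)|\le\frac{|AV|(z)+|AV|(z+se)+|AV|(z-se)}{s}+Cs^\alpha.$$

Taking $L_2$ norms over $\operatorname{supp}A$ gives $\|A\,D_uV\|_2\lesssim t/s+s^\alpha$. With $s=\sqrt t$, or $s\downarrow0$ if $t=0$, we obtain $\|A\,D_uV\|_2^2\lesssim t^\alpha$. ∎

**Lemma B.3 (perturbation of σ-fields).** *Let $v,v'\in\mathcal V$, and put*

$$t=\|v\|_q+\|v'\|_q,\qquad F_b=\operatorname{div}_u\{A_b^2\,(v-v')\circ\psi_b\}.$$

*For every integer $m\ge0$,*

$$\mathsf D(\mathscr G_v,\mathscr G_{v'})\lesssim t^\alpha+\sum_b\Big\{\sum_{j=0}^m2^{-j\alpha}\sum_{I\in\mathcal I_j}\Big\|\int_IF_b(\cdot,y)\,dy\Big\|_1+2^{-m\alpha}\|F_b\|_1\Big\}.$$

*Proof.* Put $\Psi_{b,v}=\psi_b\circ S_{b,v}^{-1}$. Define a measure $\Lambda_v(u)$ on $Q$ by

$$\int\varphi\,d\Lambda_v(u)=\sum_b\int\varphi(\Psi_{b,v}(u,y))\,\rho_{b,v}(u,y)\,dy.$$

Its mass $\nu_v(u)$ is the density of $f_v(X)$. Its normalization $\Pi_v(u)$ is the conditional law of $X$ given $f_v(X)=u$. Where $\nu_v(u)=0$, let $\Pi_v(u)$ be a fixed law on $Q$.

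Let $\|\cdot\|_*$ be the norm dual to the 1-Lipschitz functions on $\mathbb R^p$ bounded by $\sqrt p$. For measures $\Lambda=\nu\Pi$ and $\Lambda'=\nu'\Pi'$ on $Q$, Kantorovich duality gives

$$\nu W_1(\Pi,\Pi')\le\|\Lambda-\Lambda'\|_*+\sqrt p\,|\nu-\nu'|\le2\|\Lambda-\Lambda'\|_*.\tag{8}$$

By the triangle inequality and (8),

$$\mathsf D(\mathscr G_v,\mathscr G_{v'})\le E\,W_1\big(\Pi_v(f_v(X)),\Pi_v(f_{v'}(X))\big)+2\int\|\Lambda_v(u)-\Lambda_{v'}(u)\|_*\,du.\tag{9}$$

*First term.* Let $|u-u'|\le2$ and $s=|u-u'|^\alpha$. The maps $\Psi_{b,v}$ are Lipschitz, and

$$|\rho_{b,v}(u,y)-\rho_{b,v}(u',y)|\lesssim s\sqrt{\rho_{b,v}(u,y)}+s^2.$$

Integrating over the bounded range of $y$ gives $\|\Lambda_v(u)-\Lambda_v(u')\|_*\lesssim s\sqrt{\nu_v(u)}+s^2$. Since $W_1$ is bounded, (8) implies

$$W_1(\Pi_v(u),\Pi_v(u'))\lesssim|u-u'|^\alpha\nu_v(u)^{-1/2}.$$

Now $E\{1/\nu_v(f_v(X))\}$ is the volume of $\{\nu_v>0\}$, which is bounded. By Cauchy–Schwarz, the first term of (9) is $O(t^\alpha)$.

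*Second term.* Replacing $\Psi_{b,v}$ by $\psi_b$ costs at most

$$\int|\Psi_{b,v}-\psi_b|\,\rho_{b,v}\lesssim\int A_b^2\,|v\circ\psi_b|\lesssim t,$$

and likewise for $v'$. By Lemma B.2, replacing $\rho_{b,v}-\rho_{b,v'}$ by $-J_bF_b$ then costs $O(t^\alpha)$.

For test functions $\varphi$ as above, the functions $y\mapsto\varphi(\psi_b(u,y))J_b(u,y)$ have uniformly bounded $C^\alpha$ norm. It thus remains to bound

$$\int\sup_{\|\phi\|_{C^\alpha}\le1}\Big|\int\phi(y)F_b(u,y)\,dy\Big|\,du.$$

On each cube of $\mathcal I_j$, let $\phi_j$ equal the value of $\phi$ at the center. Write

$$\phi=\phi_0+\sum_{j=1}^m(\phi_j-\phi_{j-1})+(\phi-\phi_m).$$

The term of level $j$ is constant on each cube of $\mathcal I_j$ and is $O(2^{-j\alpha})$. The last term is $O(2^{-m\alpha})$. Substituting this decomposition proves the lemma. ∎

We record two further bounds. The function $F_b$ is bounded in $C^{\beta-1}$ and has support of bounded diameter. It is also the $u$-divergence of a field with $L_1$ norm $O(t)$. With convolution in $u$, for $0<w\le1$,

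$$\|F_b-K_w*F_b\|_1\lesssim w^{\beta-1},\qquad \|F_b\|_1\lesssim w^{\beta-1}+t/w.\tag{10}$$

The second bound follows from the first by moving the divergence onto $K_w$.

### Proof of Theorem 4.2

Put $h=2^{-m}\in[\delta^{1/\beta},2\delta^{1/\beta})$ and $B_n=\sum_{j=0}^m2^{-j\alpha}w_j^{\beta-1}$. Since $\delta\ge\delta_n$, we have $1/n\le h^{2\beta+p}$, and therefore $\delta\le w_j\le h\le1$. Since $(1-\alpha)(\beta-1)\ge0$, we also have

$$h^{\alpha+\beta-1}\le h^{\alpha\beta}\lesssim\delta^\alpha.\tag{11}$$

**Step 1: Stochastic error.** Condition on the first half of the sample. Let $\bar\mu$ be the conditional mean of $\hat\mu$, and set $Z=M(\hat\mu-\bar\mu)$.

For fixed $b,j,I$, the inner integral in $Z$ is a centered sample average, supported on a set of $u$ of bounded volume. The residuals are bounded, so its variance integrates over $u$ to

$$O\big(n^{-1}w_j^{-d-2}P(O_bX\in I)\big).$$

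Apply Cauchy–Schwarz in $u$, and then over the $O(2^{jk})$ cubes that meet $O_bQ$. This gives

$$EZ\lesssim\sum_j2^{-j\alpha}(2^{jk}/n)^{1/2}w_j^{-(d+2)/2}\le B_n.$$

**Step 2: The calibration problem.** Work on the event $\Delta\le c_0$, and put $\Xi=Z+\delta^{\alpha-2}\Delta^2$. Since $\|\nabla K_{w_j}\|_1\lesssim1/\delta\le\delta^{\alpha-2}$, every integrable field $\xi$ satisfies

$$M(\xi)\lesssim\delta^{\alpha-2}\|\xi\|_1.\tag{12}$$

Taylor's formula for $\pi$ gives $E(R_i\mid X_i=x)=v^*(x)+O(|\eta(x)-\hat\eta(x)|^2)$. By (12), $M(\hat\mu-qv^*)\lesssim\Xi$.

For $v\in\mathcal V$, Cauchy–Schwarz and (6) give

$$\|(q-\hat q)v\|_1\le\Delta(\|v\|_q+\|v\|_{\hat q})\lesssim\Delta^2+\|v\|_{\hat q}^2.\tag{13}$$

Moreover, $\|v^*\|_q+\|v^*\|_{\hat q}\lesssim\Delta$. The objective (5) is therefore $O(\Xi)$ at $v^*$, which is feasible by Lemma B.1. Hence it is also $O(\Xi)$ at $\tilde v$.

Put $t=\|\tilde v\|_q+\|v^*\|_q$. The triangle inequality, (6), (12) and (13) now give

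$$M\big(q(\tilde v-v^*)\big)+\delta^{\alpha-2}t^2\lesssim\Xi.\tag{14}$$

**Step 3: Passing to σ-fields.** Apply Lemma B.3 to $\tilde v$ and $v^*$. By the change of variables $z=z_b(x)$, the inner integral defining $M(q(\tilde v-v^*))$ equals $\int_I(K_{w_j}*F_b)(u,y)\,dy$.

Use the first bound of (10) with $w=w_j$ and the second with $w=h$. We obtain

$$\mathsf D(\widehat{\mathscr G},\mathscr G_{Y|X})\lesssim t^\alpha+M\big(q(\tilde v-v^*)\big)+B_n+h^{\alpha+\beta-1}+th^{\alpha-1}.$$

Both $t^\alpha$ and $th^{\alpha-1}\le t\delta^{\alpha-1}$ are at most $\delta^\alpha+\delta^{\alpha-2}t^2$. By (11) and (14), the loss is $O(\Xi+B_n+\delta^\alpha)$.

The event $\Delta>c_0$ has probability $O(\delta^2)$, and the loss is always at most $2\sqrt p$. Hence

$$E\,\mathsf D(\widehat{\mathscr G},\mathscr G_{Y|X})\lesssim B_n+\delta^\alpha.$$

**Step 4: Summing over scales.** We have $B_n\lesssim\delta^{\beta-1}+\sum_{j\le m}a_j$, where

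$$a_j=2^{-j\alpha}(2^{jk}/n)^{(\beta-1)/(2\beta+d)}.$$

This sequence is geometric, with $a_0=n^{-(\beta-1)/(2\beta+d)}$ and $a_m\le h^{\alpha+\beta-1}$. If its ratio differs from one, its sum is $O(a_0+\delta^\alpha)$.

If the ratio is one and $\beta<2$, the sum is at most $(m+1)h^{2\alpha}\lesssim\delta^\alpha$. For $\beta\ge2$, the ratio is one exactly when $\beta(p-d-2)=p$. The sum is then $(m+1)a_0\lesssim\ell_na_0$. ∎

### Proof of Theorem 4.1

The upper bound is Theorem 4.2 with $\delta=\delta_n$. For the lower bounds it suffices to consider large $n$, because the minimax risk is nonincreasing in $n$.

**Step 1: Reduction.** Take $q=q_0$. Given $f:Q\to U$, let $Y$ take one value in each of the $H+1$ slices, with conditional probabilities

$$\frac1{H+1}\Big(1-\sum_{r\le d}\frac{f_r(x)}{2d},\ 1+\frac{f_1(x)}{2d},\dots,1+\frac{f_d(x)}{2d},\ 1,\dots,1\Big).$$

The link $g$ is a fixed injective affine map. The probabilities are bounded below, so the Kullback–Leibler divergence between the samples under $f$ and $f'$ is $O(n\|f-f'\|_2^2)$.

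Because the design is known, any $\widehat{\mathscr G}$ yields an estimator $E(X_p\mid\widehat{\mathscr G})$ of $E(X_p\mid f(X))$. By (2), it suffices to bound the $L_1(q_0)$ risk of all estimators of this function from below.

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Let targets $T_\theta$, $\theta\in\{0,1\}^N$, and disjoint sets $C_1,\dots,C_N$ satisfy these conditions:

- The restriction $T_\theta|_{C_i}$ depends only on $\theta_i$.
- Its two versions are at $L_1(q_0)$ distance at least $\gamma$.
- Samples at neighboring $\theta$ have divergence at most $1/2$.

Then the maximal risk is at least $N\gamma/4$.

**Step 2: A family with explicit conditional means.** Write $x=(u,y)$. Choose a smooth $\tau(y)$ that is supported in $(-1/2,1/2)^k$, odd in $x_p$, and zero for $|x_p|\le1/4$. Normalize it so that $E\{X_p\,\tau(X_{d+1},\dots,X_p)\}=1$.

For smooth $\omega$ supported in $(-1/2,1/2)^d$ and small in $C^\beta$, define

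$$\Phi_\omega(u,y)=(u+\omega(u)\tau(y)e_1,\ y).$$

This diffeomorphism is the identity outside $[-1/2,1/2]^p$, and $q_0$ is constant on that cube. Let $f^\omega$ consist of the first $d$ coordinates of $\Phi_\omega^{-1}$. For large $L$, the law associated with $f^\omega$ belongs to $\mathcal P$.

The density of $\Phi_\omega^{-1}(X)$ is $q_0(u,y)\{1+\partial_1\omega(u)\tau(y)\}$. By symmetry in $x_p$,

$$E(X_p\mid f^\omega(X))=\partial_1\omega(f^\omega(X)).\tag{15}$$

**Step 3: The term $n^{-(\beta-1)/(2\beta+d)}$.** Place $N\asymp w^{-d}$ disjoint cubes of side $w$ in $(-1/2,1/2)^d$, with centers $u_i$. Let $\phi\ne0$ be a smooth bump supported in $(-1/2,1/2)^d$. For a small constant $\epsilon$, set

$$\omega_\theta(u)=\epsilon w^\beta\sum_i\theta_i\,\phi((u-u_i)/w).$$

Let $C_i$ be the product of the $i$th cube with $[-1,1]^k$. The map $\Phi_{\omega_\theta}$ preserves $C_i$, and its restriction there depends only on $\theta_i$.

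By (15), the separation is $\gamma\asymp\epsilon w^{\beta-1+d}$. Neighboring divergences are $O(n\epsilon^2w^{2\beta+d})$. Taking $w=n^{-1/(2\beta+d)}$ gives a lower bound of order $w^{\beta-1}$.

For $\beta\le1$, use this construction with the exponent $\beta$ replaced by $1$. The maps are smooth and have derivatives uniformly close to the coordinate projection. The laws therefore lie in $\mathcal P$, and $N\gamma\asymp\epsilon$ is a constant.

**Step 4: The term $\delta_n^\alpha$.** Let $s=\delta_n$ if $\beta<2$, and let $s=1$ otherwise. Take

$$\omega(u)=-\epsilon s^\beta\vartheta(u)\cos(u_1/s),$$

where $\vartheta$ is a smooth cutoff supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Then $\|\omega\|_{C^\beta}\lesssim\epsilon$. The function $T=\partial_1\omega\circ f^\omega$ in (15) satisfies

$$T(x)=\epsilon s^{\beta-1}\sin(x_1/s)\quad\text{on }[-1/4,1/4]^p.$$

Put $h=n^{-1/(2\beta+p)}$ and $a=\epsilon h^{\beta-1}$. Place $N\asymp h^{-p}$ disjoint balls $C_i$ of radius $h$ in $[-1/4,1/4]^p$, with centers $x^{(i)}$. Take a smooth $\zeta:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and zero on $[3/4,\infty)$.

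On $C_i$, let $\Gamma_\theta$ rotate the first two coordinates about $x^{(i)}$ through the angle $\theta_i\,a\,\zeta(|x-x^{(i)}|/h)$. Let $\Gamma_\theta$ be the identity elsewhere. It acts as a rotation on each sphere about $x^{(i)}$, so it preserves the law of $X$. Rescaling the balls shows that

$$\|\Gamma_\theta-\mathrm{id}\|_{C^\beta}\lesssim\epsilon,\qquad\|\Gamma_\theta-\mathrm{id}\|_\infty\le\epsilon\delta_n.$$

Thus the maps $f_\theta=f^\omega\circ\Gamma_\theta$ define laws in $\mathcal P$. Neighboring divergences are $O(n\epsilon^2h^{2\beta+p})=O(\epsilon^2)$.

Set $T_\theta=T\circ\Gamma_\theta$, and suppose $\theta_i=1$. Consider the points $x=x^{(i)}+\xi$ with

$$|\xi|\le h/2,\qquad \xi_2\ge h/4,\qquad|\cos(x_1/s)|\ge1/2.$$

They occupy volume of order $h^p$. Indeed, the last condition is automatic when $s=1$, and it holds on a fraction tending to $2/3$ when $s=\delta_n=o(h)$.

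At these points the first coordinate moves by $(\cos a-1)\xi_1-\xi_2\sin a$. For large $n$, this has absolute value between $\epsilon\delta_n/8$ and $\epsilon\delta_n$. For $\epsilon\le1/4$, the mean value theorem gives

$$|T(\Gamma_\theta x)-T(x)|\ge\epsilon^2s^{\beta-2}\delta_n/32=\epsilon^2\delta_n^\alpha/32.$$

By Assouad's lemma, estimating $T_\theta$ has maximal risk at least a constant times $\delta_n^\alpha$.

Since $\Gamma_\theta$ preserves the law of $X$, equation (15) gives

$$T_\theta(X)=E\{(\Gamma_\theta X)_p\mid f_\theta(X)\}.$$

There are three cases.

- If $p\ge3$, then $(\Gamma_\theta X)_p=X_p$, so $T_\theta$ is the required target.
- If $p=2$ and $\beta<2$, the two targets differ by at most $\epsilon\delta_n=o(\delta_n^\alpha)$.
- If $p=2$ and $\beta\ge2$, then $\delta_n\le n^{-(\beta-1)/(2\beta+1)}$, so Step 3 already suffices.

Combining Steps 3 and 4 proves the lower bound. ∎

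### Proof of Proposition 4.3

For the upper bound, use $\hat\eta=\eta'$ and $\hat q=q$ in Appendix A and Lemma B.1. For small $\delta$, the two central σ-fields are then $\mathscr G_{v^*}$ and $\mathscr G_0$, and $\|v^*\|_q\lesssim\delta$. Apply Lemma B.3 with $m=0$ and (10) with $w=\delta^{1/\beta}$. This gives

$$\mathsf D(\mathscr G_{v^*},\mathscr G_0)\lesssim\delta^\alpha+\delta^{(\beta-1)/\beta}\lesssim\delta^{(\beta-1)/\beta}.$$

For the lower bound, use Step 3 of the preceding proof with $w=\delta^{1/\beta}$, and compare $\theta=(0,\dots,0)$ with $\theta=(1,\dots,1)$. For small $\epsilon$, we have $\|\eta-\eta'\|_\infty\le\delta$. By (2) and (15), the distance between the two σ-fields is at least $N\gamma\asymp\delta^{(\beta-1)/\beta}$. ∎
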